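# The Price of Lowering: Tight Bounds for Temporal Interfaces of Distributed Components

Claude

*Autonomous unpublished manuscript*

The logic TLC proves a distributed component correct from the lowered specification of the stack beneath it. The only temporal operators that can be lowered are always and eventually, in the future and the past. We show that this restriction limits the protocols that can be verified, whatever sound inference rules are used. We consider specifications that mention only interface events, with arbitrary quantification over data.

Suppose that a two-node component transfers a message over a lossy link with $m$ distinct packets in $T$ rounds, and that a link specification of temporal depth $k$ entails its correctness. For fixed $k\ge2$, $m\ge14$ and $T\ge7m^{k-1}$, the longest such message has $\Theta(m^{k-1}(m+\log T))$ bits. Bounded packets and bounded depth therefore force exponential time, although nine packets and linear time suffice for correctness.

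We also consider three or more nodes over the perfect links of TLC. No link specification, of any depth, entails that a component with finitely many packets solves consensus or eventually perfect failure detection. Yet five packets suffice to solve both problems.

## 1 INTRODUCTION

Layered verification replaces the implementation of a subcomponent by its specification. The replacement discards information, and a correct protocol may depend on what was discarded. Its designer must then strengthen the specification or change the protocol. If the specification language is too weak, the protocol has to change, and the proof method acquires a cost at run time.

TLC [Griffin et al. 2020] is a setting in which this cost can be measured. Its *lowering* transformation turns the specification of a stack into an assumption for the component above it. The specification must survive interleaving with the events of other components. It is therefore written with unary temporal operators, without next, and without the state or round variables. Griffin et al. use this language for a range of components, from stubborn links to Paxos. How far can the method reach? Could better rules and better specifications verify every correct protocol? If not, what must a protocol spend to become verifiable?

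This paper answers these questions by determining the *capacity of a temporal interface*: the number of bits that can verifiably pass through it. With $m$ packets and a specification of fixed depth $k$, the capacity in $T$ rounds is

$$\Theta\big(m^{k}+m^{k-1}\log T\big).$$

This holds for two nodes over a lossy link, when $k\ge2$, $m\ge14$ and $T\ge7m^{k-1}$. The link itself carries a number of bits that is linear in $T$. The verifiable part is only logarithmic in $T$.

Our results concern specifications that mention only interface events, and they are stated in terms of semantic entailment. The impossibility results thus apply to every sound set of inference rules. The matching construction establishes an entailment; we do not claim a derivation in the published rules of TLC.

In summary, we make three contributions:

1. We bound the capacity of any interface, over any substack, in terms of its alphabet, the time and the specification depth (§ 4).
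2. We construct a component and a link specification that meet the bound up to a constant factor at every fixed depth $k\ge2$ (§ 5).
3. We prove that consensus and failure detection with finitely many packets cannot be verified from any interface specification of the perfect links of TLC (§ 6).

The appendix contains the proofs.

## 2 OVERVIEW

**A Correct Component.** The *wire* $W$ is the stack whose single component forwards sends to a basic link and forwards its deliveries back. It may lose, duplicate and reorder packets, but it never holds a packet beyond the next delivery phase. Stale packets thus disappear quickly. As in the alternating bit protocol [Bartlett et al. 1969], a sender can transfer $N$ bits over $W$ in $O(N)$ rounds by reusing a few sequence numbers.

**What a Specification Sees.** To verify this component, we need to assume that every delivered packet was sent *recently*. A unary temporal assertion can locate the first or last occurrence of an event. With one more operator, it can locate the first or last occurrence between two such positions. Nesting $k-1$ operators locates $O(m^{k-1})$ positions, which we call *marks*. The outermost operator then sees which events occur between consecutive marks. It sees neither their order nor their number.

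**Splicing.** Record the marks of an execution, their times, and the set of events in each gap. This takes $O(m+\log T)$ bits per mark. If messages are longer than the record, two messages $x$ and $y$ share a record. We combine the sender of $x$ with the receiver of $y$. The combined execution satisfies the link specification and delivers the wrong message.

**Meeting the Bound.** A receiver can create $\Omega(m^{k-1})$ marks on purpose, by sending packets to itself in a suitable order. The specification can then guarantee freshness at each mark. For each mark, the sender conveys $\Omega(m)$ bits by its choice of packets and further bits by their timing.

## 3 INTERFACES AND CONTRACTS

**Semantics.** We recall the stack semantics of Griffin et al. [2020]. There are nodes $1,\dots,n$, with $n\ge2$, and at least one never crashes. A component has deterministic request, indication and periodic handlers. Its state may be unbounded. We write $\mathsf{stack}(c,S)$ for the component $c$ on top of the stack $S$.

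Rounds are numbered from 0, and each has three phases:

- In the *request phase*, the client issues requests and nodes may crash.
- In the *delivery phase*, basic links deliver the packets in transit, in any order and with any finite duplication. Packets sent during this phase wait for the next delivery phase.
- In the *periodic phase*, the live nodes run their periodic handlers, in node order and from the top of the stack down.

Before some arbitrary stabilization round, packets may be lost instead of delivered. Each client request, link delivery or periodic call starts a *step*. In a step, one node processes all resulting events depth first. A handler updates its state, then its requests are processed, and then its indications. We assume that the steps of the stack being verified terminate.

**Specifications.** The *interface events* of $\mathsf{stack}(c,S)$ are the requests to $S$, the indications from $S$, and the periodic calls of $S$. We call the last kind *ticks*. A *letter* is an interface event together with its node. The letters of a trace form its *interface word*.

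A *specification* is a closed assertion built from the following:

- atoms that describe the current letter by rigid terms;
- arbitrary rigid predicates, including membership in the set $\mathsf{Correct}$ of nodes that never crash;
- Boolean connectives and quantifiers over rigid variables;
- the future operators $\Box,\Diamond$ and the past operators $\boxminus,\blacklozenge$, with a hat denoting the strict version.

Its *depth* is the nesting depth of its temporal operators. A trace satisfies a specification if the specification holds at the first position of the interface word. We take this as the meaning of a lowered specification.

The component specifications of Griffin et al. are of this kind. Their grammar also permits references to events inside the substack. We exclude these because they expose its implementation.

**Contracts.** A *goal* is a property of the top-level events and crashes of a trace.

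DEFINITION 1 (CONTRACT). *A specification $\Phi$ is a contract for a component $c$, a stack $S$ and a goal $\mathcal A$ if:*

- *(C1) for every component $c'$, every trace of $\mathsf{stack}(c',S)$ satisfies $\Phi$; and*
- *(C2) for every stack $P$ with the interface of $S$, every trace of $\mathsf{stack}(c,P)$ that satisfies $\Phi$ also satisfies $\mathcal A$.*

These are the two guarantees that a compositional proof in TLC is meant to supply. (C1) is the conclusion of its lowering theorem, and (C2) is the conclusion of its soundness theorem [Griffin et al. 2020, Theorems 1 and 2]. If no contract exists, no sound rules can give such a proof. Our arguments use Definition 1 directly and do not rely on those theorems.

## 4 THE CAPACITY OF AN INTERFACE

Let $c$ accept requests $\mathsf{send}(p,x)$ and issue indications $\mathsf{deliver}(p,x)$. The *no-forge* goal requires every delivery to be preceded by the corresponding send.

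DEFINITION 2 (TRANSFER). *The component $c$ transfers $N$ bits over $S$ in $T$ rounds if for each $x\in\{0,1\}^N$ there is a trace $\tau_x$ of $\mathsf{stack}(c,S)$ such that, in rounds $0,\dots,T$:*

- *no node crashes;*
- *the only client request is $\mathsf{send}(2,x)$, at node 1 in round 1; and*
- *node 2 indicates $\mathsf{deliver}(1,x)$.*

*It does so with $\mu$ letters if these prefixes together contain at most $\mu$ distinct letters.*

One favorable trace per message is enough, so $T$ is a best-case running time.

Logarithms are binary. The Delannoy numbers are given by $D(\mu,0)=D(0,j)=1$ and

$$D(\mu,j)=D(\mu-1,j)+D(\mu,j-1)+D(\mu-1,j-1).$$

They are symmetric and satisfy $D(\mu,j)\le(2\mu+1)^j$.

THEOREM 1 (CAPACITY). *Let $S$ be any stack, and let $c$ transfer $N$ bits over $S$ in $T$ rounds with $\mu$ letters. If $c$, $S$ and no-forge have a contract of depth at most $k$, where $k\ge1$, then*

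$$N\le D(\mu,k-1)\,(2\mu+\log T+3).$$

The theorem places no limit on the length of the contract or on its data predicates. Its proof uses (C1) only for $c'=c$, so tailoring the specification to one parent does not help. The same bound holds for uniform agreement on $N$-bit values, if for each $x$ some trace with requests only from round 1 on and no crashes has nodes 1 and 2 both decide $x$ by round $T$.

## 5 A MATCHING COMPONENT

In this section $n=2$. The goal of *one-shot transfer* has three parts. No-forge holds. At most one message is delivered. If both nodes are correct, the first message that node 1 is asked to send to node 2 is eventually delivered.

**Frames.** Fix $k\ge2$, $q\ge1$ and $\ell\ge0$. Let $U$ be the set of nonincreasing sequences over $\{1,\dots,q\}$ of length at most $k-2$. Order $U$ lexicographically, with each sequence before its extensions. A *frame* is a pair $(u,j)\in U\times\{1,\dots,q\}$. Number the frames $1,\dots,F$ in lexicographic order, where

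$$F=q\binom{q+k-2}{q}.$$

A message $x$ consists of a vector $b_f\in\{0,1\}^q$ and a number $0\le\theta_f<2^\ell$ for each frame $f$. Fig. 1 shows the component. Nodes know the round by counting periodic calls.

```
Node 1, initially cur = 1
  on the first request send(2,x):  store x
  on ack(σ) from node 2:  if σ = (cur+1) mod 3 then cur := cur+1
  periodic, in round t:
    if x is stored, cur ≤ F, and t ≡ 3·θ_cur (mod 3·2^ℓ) then
      for h = 1..q:  send data(cur mod 3, h, b_cur[h]) to node 2

Node 2, initially in frame 1
  on a data packet from node 1:  add it to the inbox
  periodic, in round t, the s-th round of frame f = (u,j):
    if s = 1, j = 1 and u is not empty
      then send open(last entry of u) to itself
      else send mark(j, t mod 4) to itself
    send ack(f mod 3) to node 1
    if s ≥ 5 then
      for each data(f mod 3, h, b) in the inbox:  record b_f[h] := b
    empty the inbox
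    if all q bits of b_f are recorded then
      record θ_f := ⌊t/3⌋ mod 2^ℓ
      if f < F then enter frame f+1 in the next round
      else indicate deliver(1, recorded message) and stop
```

Fig. 1. The transfer component. All other events are ignored.

**The Contract.** For a data or acknowledgement packet $a$, let $\mathsf{snd}(a)$ and $\mathsf{dlv}(a)$ be the letters that send and deliver it. In assertions, $\mathsf{open}(h)$ and $\mathsf{mark}(j,\rho)$ denote the sends of those packets, and $\mathsf{tick}$ denotes the tick of node 2. Define

$$O_\varepsilon=\mathsf{true},\qquad O_{uh}=\hat\blacklozenge(\mathsf{open}(h)\wedge O_u),\qquad K_{u,j,\rho}=\hat\Box\neg(\mathsf{mark}(j,\rho)\wedge\neg O_{u^+}).$$

Here $u^+$ is the successor of $u$ in $U$, and $O_{u^+}=\mathsf{false}$ if $u$ is last. A *cut* is one of the assertions $K_{u,j,\rho}$ or $\mathsf{false}$. Cuts have depth at most $k-1$. On every word, a cut that becomes true stays true.

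The specification $\Phi$ is the conjunction of the following, over all such packets $a$ and all cuts $\alpha,\beta,\gamma,\delta$:

- (NF) $\Box(\mathsf{dlv}(a)\to\blacklozenge\,\mathsf{snd}(a))$.
- (FL) $\{1,2\}\subseteq\mathsf{Correct}\wedge\Box\Diamond\,\mathsf{snd}(a)\to\Box\Diamond\,\mathsf{dlv}(a)$.
- (WIN) $\Diamond(\mathsf{tick}\wedge\alpha\wedge\neg\beta)\wedge\Diamond(\mathsf{tick}\wedge\beta\wedge\neg\gamma)\wedge\Diamond(\mathsf{dlv}(a)\wedge\gamma\wedge\neg\delta)\to\Diamond(\mathsf{snd}(a)\wedge\alpha\wedge\neg\delta)$.

THEOREM 2 (MATCHING COMPONENT). *The component of Fig. 1 uses at most $11q+3$ packets and transfers $F(q+\ell)$ bits over $W$ in $7F2^\ell$ rounds. The specification $\Phi$ has depth at most $k$ and is a contract for this component, $W$ and one-shot transfer.*

Like the no-duplication specifications of TLC, $\Phi$ is a Boolean combination of temporal assertions. Writing it as the single invariant $\Box(\hat\boxminus\,\mathsf{false}\to\Phi)$ adds one to its depth.

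COROLLARY 1. *Fix $k\ge2$, and let $m\ge14$ and $T\ge7m^{k-1}$. Consider two-node components over $W$ that use at most $m$ packets and have a contract of depth at most $k$ for one-shot transfer. The largest number of bits that such a component transfers in $T$ rounds is $\Theta(m^{k-1}(m+\log T))$, with constants that depend only on $k$.*

For $k\ge2$ and $m\ge14$, the two theorems give the following costs for verified transfer of $N$ bits.

| Fixed | Necessary and sufficient |
|---|---|
| Depth $k$, polynomial time | Packets of $\frac1k\log N\pm O(1)$ bits |
| $m$ packets, polynomial time | Depth $N^{\Theta(1/m)}$ |
| $m$ packets, depth $k$ | $2^{\Theta(N)}$ rounds |

None of these costs is needed for correctness.

PROPOSITION 1. *For every $N$, some component with nine packets satisfies one-shot transfer over $W$ and transfers $N$ bits in $7N$ rounds.*

## 6 CONSENSUS OVER PERFECT LINKS

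For transfer, more depth can always compensate for small packets. For some liveness goals, no depth is enough.

Let $PL$ be the perfect-link stack of Griffin et al. Each send creates a uniquely numbered *copy* of the packet. The copy is transmitted at once, and again in every periodic step of its sender. Its first arrival causes a delivery, and later arrivals have no effect. The numbers are not visible at the interface.

We consider two goals from the same paper.

- *Binary consensus* requires that only proposed values are decided and that no two decisions differ. Every correct node must decide if a majority is correct and every correct node proposes.
- *Eventually perfect failure detection* requires that each correct node eventually stops changing its suspicions, and then suspects exactly the crashed nodes.

THEOREM 3 (NO CONTRACT). *Let $n\ge3$, and let $c$ send packets from a finite set. Then $c$ and $PL$ have no contract for binary consensus and no contract for eventually perfect failure detection. However, each goal is satisfied over $PL$ by a component with at most five packets.*

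Cachin et al. [2011] build their eventually perfect failure detector from fixed heartbeat packets over perfect links. Griffin et al. place theirs directly on the basic link. Theorem 3 shows that no interface specification of $PL$ would have supported the first design.

The finiteness hypothesis cannot be dropped. For correct nodes $p$ and $p'$ and packets from $p$ to $p'$, the stack $PL$ satisfies

$$\Diamond\Box\,\forall a.\ \mathsf{snd}(a)\to\hat\Box\big(\mathsf{tick}_{p'}\to\hat\Box(\mathsf{tick}_{p'}\to\blacklozenge\,\mathsf{dlv}(a))\big).$$

Let each heartbeat carry its round number $t$. Suspect a node in round $t+3$ exactly when its heartbeat $t$ has not arrived. The assertion above then gives accuracy, and the no-forge property of $PL$ gives completeness.

## 7 RELATED WORK

Sistla et al. [1984] and Koymans [1987] are the closest predecessors. They show that unbounded message buffers cannot be characterized in temporal logic, and Koymans identifies unique messages as the remedy. A verification, however, needs only enough of the channel's behavior for one protocol. Our bounds cover all such partial specifications in the language of § 3, and they determine how many distinct packets are needed. At depth $k$, about $N^{1/k}$ packets suffice for $N$ bits.

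Wang and Zuck [1989] give tight bounds for transmission with a finite alphabet over channels that reorder and duplicate. Fekete and Lynch [1990], Mansour and Schieber [1992] and Tempero and Ladner [1995] prove further limits on protocols with absent or bounded headers. Each of these results fixes an unreliable channel. In contrast, Theorem 1 allows any substack, including a reliable one. The obstruction comes from the language that describes it. We know of no earlier bound that relates packet size, running time and specification depth.

Our marks are a form of the turtle programs of Schwentick et al. [2001] and the rankers of Weis and Immerman [2009]. Lemma 3 adapts the ranker characterization of two-variable logic. The order on $U$ is related to the bound $\binom{q+d}{d}-1$ that Masopust and Thomazo [2015] prove for subwords of length $d$ over $q$ letters. Lemma 5 is an instance of the alphabetic topology of Diekert and Kufleitner [2011]. We claim no novelty for these facts about words, and prove them only in the forms we need. The splicing argument follows the fooling-set method of communication complexity [Kushilevitz and Nisan 1997].

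The bivalence argument for Theorem 3 is due to Fischer et al. [1985]. Dolev et al. [1987] extended it to synchronous processors with asynchronous communication. Our contribution is to show that the resulting execution satisfies every specification of a partially synchronous link. Alur and Henzinger [1998] study the related gap between $\omega$-regular properties and delay bounds that exist but are unknown. In TLC the eventual bound is known, and it is lost through the restriction to unary operators.

## 8 CONCLUSION

An interface specification of fixed depth in the lowerable language of TLC certifies only logarithmically many bits in the running time, unless the packet alphabet grows. For two nodes over a lossy link, we determined this capacity up to a constant factor at every fixed depth $k\ge2$. With finitely many packets, such specifications of perfect links also lose the synchrony that consensus needs.

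These limits cannot be removed by adding sound rules, but a richer language can remove them. For example, the since operator expresses at constant depth that each delivery has a send at most one tick earlier. Together with (FL), this verifies the nine-packet component of Proposition 1.

# APPENDIX: PROOFS

## A.1 Open Runs

An *open run* of $c$ has the round structure of § 3, but an environment replaces the substack. The environment answers each request or tick with any finite list of indications. In each delivery phase after round 0, it may also start finitely many steps at live nodes, each with a finite list of indications. The component $c$ processes all indications depth first, as usual, and every step is finite.

A step of $\mathsf{stack}(c,S)$ has this form once the events inside $S$ are erased.

**Lemma 1.** *If $\Phi$ satisfies (C2) for $c$ and $\mathcal A$, then every open run of $c$ that satisfies $\Phi$ satisfies $\mathcal A$.*

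**Proof.** We realize the run by a stack $P$ with one component over a basic link. At each node, the component counts its handler calls. On its $i$-th call it issues the $i$-th list of a fixed script. Its periodic handler also sends a dummy packet to its own node.

Duplicate each dummy packet once for every delivery step that its node takes in the next round. If there is no such step, deliver one dummy and script an empty list. Order the deliveries as in the open run, and read the scripts off the run. The resulting trace of $\mathsf{stack}(c,P)$ has the same top-level events, crashes and interface word. Apply (C2). ∎

## A.2 Capacity

Let $w$ be a nonempty finite word. Its only *0-mark* is its first position. A *$j$-gap* is the possibly empty interval after a $j$-mark and before the next $j$-mark or the end of $w$. The *$(j+1)$-marks* are the $j$-marks together with the first and last occurrence of each letter in each $j$-gap. We write $\mathrm{alph}(g)$ for the set of letters in $g$.

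**Proof of Theorem 1.**

The idea is to splice two traces that agree on their marks, and then crash the node whose view was replaced.

Let $w_x$ be the interface word of $\tau_x$ through round $T$. Factor it at its $(k-1)$-marks as $a_1g_1\cdots a_sg_s$. The *signature* of $x$ lists, for each $i$:

- the letter $a_i$ and the set $\mathrm{alph}(g_i)$;
- the round and phase of $a_i$; and
- whether $a_i$ and $a_{i+1}$ belong to the same step.

(1) *Counting.* Each entry has at most $\mu\cdot2^\mu\cdot(3T+1)\cdot2\le4T\cdot4^\mu$ values. By Lemma 2 below, $s\le D(\mu,k-1)$. Hence there are at most $(8T\cdot4^\mu)^{D(\mu,k-1)}$ signatures. If the claimed bound fails, two messages $x\ne y$ have the same signature.

(2) *Splicing.* The *time* of a step is its round and phase, refined by its node in the periodic phase. Call a step *marked* if it contains a mark. The marked steps of $\tau_x$ and $\tau_y$ correspond one to one, with equal nodes, times and sequences of marks. The first step of each trace is marked.

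Through round $T$, take the steps of node 2 from $\tau_y$ and all other steps from $\tau_x$. Keep the marked steps in their common order. Between consecutive marked steps, and after the last one, merge by time the selected steps that lie there in their own traces. Preserve the order within each trace.

Times are nondecreasing in the result, and each node executes its own steps in their original order. The result is therefore a prefix of an open run.

(3) *The spliced word.* Its interface word is $w'=a_1g'_1\cdots a_sg'_s$. The letters of node 2 in $g'_i$ are those of the $i$-th gap of $w_y$. The other letters are those of the $i$-th gap of $w_x$. These two gaps have the same alphabet, and a letter determines its node. Hence $\mathrm{alph}(g'_i)=\mathrm{alph}(g_i)$.

(4) *Continuing.* Let $\tau$ be a trace of $\mathsf{stack}(c,S)$ that follows $\tau_x$ through round $T$, then immediately crashes node 2 and has no further requests or crashes. Write its interface word as $w_xv$. By (C1), $\tau$ satisfies $\Phi$.

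After the spliced prefix, $c$ has the same state as in $\tau$ at every node except node 2. We can therefore append the rest of $\tau$. This gives an open run with interface word $w'v$ and the same correct nodes as $\tau$.

By (3) and Lemma 3 below, this run satisfies $\Phi$. By Lemma 1, it satisfies no-forge. But node 2 delivers $y$ and only $x$ was sent, a contradiction.

For the variant on uniform agreement, the same run has node 1 decide $x$ and node 2 decide $y$. ∎

**Lemma 2.** *A word with at most $\mu$ distinct letters has at most $D(\mu,j)$ $j$-marks.*

**Proof.** Marks and gaps are equal in number. We show by induction on $j$ that $j$ refinements split a gap with at most $\nu$ letters into at most $D(\nu,j)$ gaps. The case $j=0$ is immediate.

The first refinement adds $s\le2\nu$ marks. Consider the piece with $i$ new marks on its left. Each of its letters has its first occurrence among those $i$ marks and its last among the other $s-i$. So the piece has at most $\min(i,s-i)$ letters. This minimum equals $\nu$ at most once, and each smaller value at most twice. The number of gaps is therefore at most

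$$D(\nu,j-1)+2\sum_{i<\nu}D(i,j-1)=D(\nu,j).$$

The equality follows by telescoping the Delannoy recurrence. It also yields $D(\nu,j)\le(2\nu+1)^j$. ∎

**Lemma 3.** *Let $w=a_1g_1\cdots a_sg_s$ be factored at its $(k-1)$-marks. Let $w'=a_1g'_1\cdots a_sg'_s$, where $\mathrm{alph}(g'_i)=\mathrm{alph}(g_i)$ for all $i$. For every infinite word $v$ and fixed set $\mathsf{Correct}$, the words $wv$ and $w'v$ satisfy the same specifications of depth at most $k$.*

**Proof.** For $j\le k-1$, the $j$-marks of $w$ are among the $a_i$. They divide both words into corresponding *$j$-cells*. A cell is a mark, a gap, or a single position of $v$. Corresponding cells have equal alphabets. For $j<k-1$, the first occurrence of a letter in a $j$-gap is the same $a_i$ in both words, and so is the last.

We claim that positions $z$ of $wv$ and $z'$ of $w'v$, with equal letters and in corresponding $j$-cells, agree on all assertions of depth at most $j$ under every valuation. We use induction on $j$ and on the assertion. Atoms, connectives and rigid quantifiers are immediate. All temporal operators are definable from $\hat\Diamond$ and $\hat\blacklozenge$ without increasing depth.

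Suppose that $\hat\Diamond B$ holds at $z$, with a witness $y>z$. Let $y^*$ be the last position with the letter of $y$ in the $(j-1)$-cell of $y$. Then $y^*$ is a $j$-cell by itself. Its counterpart $y'$ satisfies $B$, by the induction hypothesis applied to $y$ and $y'$. Since $y^*>z$, the $j$-cell of $z$ precedes $y^*$. Hence $y'>z'$, and $\hat\Diamond B$ holds at $z'$. The converse is symmetric. For $\hat\blacklozenge$, use first occurrences. This proves the claim.

Finally, consider depth $k$ at the first position, where strict past assertions are trivial. A witness for $\hat\Diamond B$ lies in a later $(k-1)$-cell. The corresponding cell contains the same letter, and hence a witness by the claim. Connectives and quantifiers preserve this agreement. ∎

## A.3 The Matching Component

**Proof of Theorem 2.**

The idea is that cuts identify the last four rounds of each frame. The contract then gives freshness wherever the protocol needs it.

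There are $q$ open packets, $4q$ mark packets, $6q$ data packets and three acknowledgements. (NF) and (FL) have depth 2, and (WIN) has depth at most $k$.

(1) *The wire satisfies $\Phi$ under every parent.* (NF) is immediate, and (FL) follows from stabilization. For (WIN), let $z_1,z_2,z_3$ witness the three premises. Since cuts stay true, $z_1<z_2<z_3$. At most one tick of node 2 separates a delivery from the send that caused it. That send therefore lies between $z_1$ and $z_3$, where $\alpha\wedge\neg\delta$ holds.

This proves (C1). For (C2), fix a trace over any substack that satisfies $\Phi$. Let $\pi_t$ be the position of the open or mark packet that node 2 sends in round $t$. It is the first letter of that periodic step. The interval $[\pi_{t-1},\pi_t)$ contains one tick of node 2, and its deliveries form the inbox read in round $t$. Let $e_f$ be the last round of a completed frame $f$. Every completed frame lasts at least five rounds.

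(2) *For nonempty $u$, the assertion $O_u$ holds exactly after the open packet of frame $(u,1)$, and nowhere if that packet is never sent.* Use induction on the length of the sequence. Every sequence strictly between $u$ and $uh$ in $U$ extends or equals some $uh'$ with $h'<h$. Since it is nonincreasing, its last entry is less than $h$. Thus the first $\mathsf{open}(h)$ at which $O_u$ holds is that of frame $(uh,1)$.

(3) *Named rounds.* Call round $t$ *named* if some cut holds exactly from $\pi_t$ on. Let $f=(u,j)$ be completed. By (2), the last $\mathsf{mark}(j,\rho)$ at which $O_{u^+}$ fails belongs to frame $f$. The cut $K_{u,j,\rho}$ holds exactly from that position on. The last four rounds of $f$ use all four values of $\rho$. Hence $e_f-3,\dots,e_f$ are named. The cut $\mathsf{false}$ names $\infty$, with $\pi_\infty=\infty$.

(4) *Windows.* Suppose that $s$, $s+1$, $s+2$ and $t$ are named. By (WIN), every packet delivered in $[\pi_{s+2},\pi_t)$ is also sent in $[\pi_s,\pi_t)$.

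(5) *The frame invariant.* Let $E_0$ be the first position. Let $E_f=\pi_{e_f}$, or $E_f=\infty$ if frame $f$ is entered but never completed. Put $I_f=[E_{f-1},E_f)$. We prove the following by induction on the frames entered:

- (a) Throughout $I_f$, we have $\mathit{cur}\in\{f-1,f\}$.
- (b) Every data packet numbered $f\bmod3$ that is delivered in $I_f$ is also sent before $E_f$ with $\mathit{cur}=f$.

The packets recorded for frame $f$ are delivered in $I_f$. So (a) and (b) imply that $\mathit{cur}=f$ at $E_f$ if the frame is completed.

For $f=1$, only $\mathsf{ack}(1)$ is sent before $E_1$. By (NF), $\mathit{cur}$ stays 1 and (b) holds.

For $f>1$, apply (4) with $s=e_{f-1}-2$. Every packet delivered in $I_f$ is also sent in $[\pi_s,E_f)$, which lies within $I_{f-1}\cup I_f$. The acknowledgements sent there are numbered $f-1$ or $f$ modulo 3. The counter starts $I_f$ at $f-1$ and cannot pass $f$, which proves (a). The data packets sent there have $\mathit{cur}\in\{f-2,f-1,f\}$. These values are distinct modulo 3, which proves (b).

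(6) *Safety.* By (5b), all recorded bits are correct. In round $e=e_f$, node 2 reads a data packet numbered $f\bmod3$ that was delivered in $[\pi_{e-1},\pi_e)$. By (3) and (4), this packet is sent in $[\pi_{e-3},\pi_e)\subseteq I_f$. By (5a), it is sent with $\mathit{cur}=f$.

The periodic steps of node 1 in that interval belong to rounds $e-2$, $e-1$ and $e$. The only multiple of 3 among these is $3\lfloor e/3\rfloor$. Hence $\theta_f=\lfloor e/3\rfloor\bmod2^\ell$, as recorded.

Node 2 delivers at most once, after $E_F$. By then node 1 has sent data, so it has stored $x$. The delivered message is $x$.

(7) *Liveness.* Suppose that both nodes are correct, a message is stored, and some frame $f$ never ends. Then $\mathsf{ack}(f\bmod3)$ is sent infinitely often. By (FL) and (5a), eventually $\mathit{cur}=f$ forever. Each of the $q$ data packets of frame $f$ is then sent infinitely often. By (FL), each is delivered infinitely often and is recorded. The frame ends, a contradiction.

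(8) *Time.* Consider a lossless trace over $W$ with the request in round 1. Let frame $f$ begin in round $s$. Then $\mathit{cur}=f$ by the periodic phase of round $s+1$. Node 1 transmits the frame in some round $t$ with $s+3\le t\le s+2+3\cdot2^\ell$. Node 2 completes it in round $t+1$. Each frame thus takes at most $4+3\cdot2^\ell\le7\cdot2^\ell$ rounds. ∎

**Proof of Corollary 1.** Two nodes with $m$ packets produce at most $8m+2$ letters. Theorem 1 gives the upper bound.

For the lower bound, take $q=\lfloor(m-3)/11\rfloor\ge m/24$. Then

$$q^{k-1}/(k-2)!\le F\le q(q+1)^{k-2}\le m^{k-1}.$$

Take $\ell=\lfloor\log(T/(7F))\rfloor\ge0$. Since $\ell\ge\log T-(k-1)\log m-4$, we have $q+\ell=\Omega(m+\log T)$ for fixed $k$. Apply Theorem 2. ∎

**Proof of Proposition 1.** Use Fig. 1 with $q=1$, $\ell=0$ and $N$ frames, and omit the open and mark packets. Nine packets remain. Let $\pi_t$ be the position of the acknowledgement of round $t$. Over $W$, the argument in (1) gives the conclusion of (4) for all rounds, named or not. Steps (5)–(8) apply unchanged. ∎

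## A.4 Consensus and Failure Detection

A *history* is a crash-free prefix of a trace of $\mathsf{stack}(c,PL)$ that ends with a complete round and has no request in round 0. At its end, every copy is in transit. Stabilization may be arbitrarily late, so the next round can deliver to each node any list of its undelivered copies.

We describe a round without requests by these lists. The state and outputs of a node after the round depend only on its previous state and its own list. A *fair limit* is the union of an infinite increasing chain of histories in which every copy is eventually delivered. It is an open run, but it need not stabilize.

**Proof of Theorem 3.**

The idea is that a contract cannot distinguish a fair limit from a partially synchronous trace.

Suppose that a contract exists. By (C1) and (C2), every trace of $\mathsf{stack}(c,PL)$ satisfies the goal. By Lemma 4 below and Lemma 1, every fair limit does too. For each goal, we construct a fair limit that violates it.

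*Failure detection.* Extend a history by losing all packets from and to node 1 and delivering all others. The other nodes behave as in a trace in which node 1 has crashed. So node 2 suspects node 1 after finitely many rounds.

Now deliver everything for at least one round, and continue until node 2 withdraws the suspicion. This must happen, since continuing forever gives a crash-free trace. Alternating the two extensions gives a fair limit in which node 2 suspects the correct node 1 infinitely often.

*Consensus.* Consider histories in which every node proposes a bit in round 1 and no other request occurs. Let $\mathrm{val}(H)$ be the set of values decided in $H$ or in some history extending it. It is nonempty by termination. Call $H$ *bivalent* if this set has two elements, and *univalent* otherwise. By agreement, no node has decided in a bivalent history.

Call two histories *similar* if they have equally many rounds and agree on the states and decisions of all nodes but one.

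(1) *Similar histories $H$ and $H'$ share a value.* Let $p$ be the exceptional node. Extend both histories by losing all packets from and to $p$ and delivering the others in the same order. The other nodes behave identically in the two extensions. They also behave as in a trace in which $p$ has crashed. Since $n\ge3$, a majority is correct in that trace. So one of them decides, with the same value in both extensions.

(2) *Some history is bivalent.* Consider the histories that end with round 1 and deliver nothing. Changing one proposal gives a similar history. If all were univalent, (1) would give them all the same value. This contradicts validity for the two unanimous inputs.

(3) *If $H$ is bivalent and $e$ is an undelivered copy, then some bivalent extension of $H$ delivers $e$.* Suppose not. Write $[e]$ for the round that delivers only $e$, and $[\,]$ for the round that delivers nothing. Let $G$ be any extension of $H$ that has not delivered $e$, and let $R$ be a possible next round.

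If $R$ delivers $e$, change $R$ into $[e]$ one node's list at a time. All intermediate histories deliver $e$ and are therefore univalent. By (1),

$$\mathrm{val}(GR)=\mathrm{val}(G[e]).$$

If $R$ does not deliver $e$, obtain $R'$ by appending $e$ to its receiver's list. The histories $GR[e]$ and $GR'[\,]$ are similar and univalent. Therefore

$$\mathrm{val}(GR[e])=\mathrm{val}(GR'[\,])=\mathrm{val}(GR')=\mathrm{val}(G[e]).$$

By induction on $G$, the second equation gives $\mathrm{val}(G[e])=\mathrm{val}(H[e])$. By the first, every extension of $H$ that delivers $e$ has this single value. But some extension of $H$ decides the other value, and it can be continued until $e$ is delivered. This is a contradiction.

Start from (2), and repeatedly apply (3) to an oldest undelivered copy. If there is none, append $[\,]$. It is then the only possible round, so it preserves bivalence. Each round creates finitely many copies, so the result is a fair limit. No node decides in it, which violates termination.

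*Five packets suffice.* Let every node send a packet $\mathsf{hb}$ to all nodes in each round, and suspect the nodes from which none arrived in that round. Shortly after stabilization and the last crash, these are exactly the crashed nodes.

For consensus, also transmit arbitrary messages symbol by symbol with the packets $0$, $1$ and $\mathsf{end}$, waiting for a packet $\mathsf{ack}$ after each symbol. The stack $PL$ delivers each copy at most once, and exactly once between correct nodes. So this implements perfect links for arbitrary messages. Uniform consensus is solvable from perfect links, an eventually perfect failure detector and a correct majority [Chandra and Toueg 1996; Cachin et al. 2011]. Run such an algorithm inside $c$. ∎

**Lemma 4.** *Let $c$ send packets from a finite set, and let $\Phi$ satisfy (C1) for $PL$. Then every fair limit satisfies $\Phi$.*

**Proof.** Let $k$ be the depth of $\Phi$. Let $B$ be the set of letters that occur infinitely often in the fair limit. It contains all ticks. Each copy is delivered exactly once, so a send letter is in $B$ exactly when the matching delivery letter is.

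The alphabet is finite. We can therefore write the interface word as $w_0w_1\cdots w_kv$, where each of $w_1,\dots,w_k,v$ has alphabet $B$ and $v$ begins at a round boundary.

Let $c'$ behave as $c$ up to this boundary. Afterwards, it ignores indications, and in each periodic step it performs all sends in $B$ that belong to its node. Run $\mathsf{stack}(c',PL)$ as in the fair limit up to the boundary, and without loss, crashes or requests afterwards. This is a trace, with an interface word $w_0\cdots w_kv'$ that satisfies $\Phi$ by (C1).

The copies pending at the boundary are delivered in $v$, so their delivery letters are in $B$. Hence $v'$ contains exactly the letters of $B$, each infinitely often. Apply Lemma 5. ∎

**Lemma 5.** *Let $w=w_0w_1\cdots w_k$, where $\mathrm{alph}(w_i)=B$ for $i\ge1$. Let $v$ and $v'$ contain exactly the letters of $B$, each infinitely often. For a fixed set $\mathsf{Correct}$, the words $wv$ and $wv'$ satisfy the same specifications of depth at most $k$.*

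**Proof.** We show by induction that every assertion of depth $j\le k$ has two properties under every valuation:

- (a) It has the same value in both words at each position of $w$.
- (b) After $w_0\cdots w_j$, its value is a function of the current letter, and this function is the same in both words.

Atoms, connectives and quantifiers are immediate. Let $C$ have depth $j-1$.

Consider $\hat\Diamond C$. If some letter of $B$ makes $C$ true after $w_0\cdots w_{j-1}$, then $\hat\Diamond C$ holds everywhere in both words. Otherwise all witnesses lie in $w_0\cdots w_{j-1}$, and they are the same in both words. Both properties follow in either case.

For $\hat\blacklozenge C$, property (a) follows from (a) for $C$. Any witness after $w_j$ has a letter that occurs in $w_j$, and that occurrence is also a witness by (b) for $C$. Thus after $w_j$ the assertion holds exactly when $w_0\cdots w_j$ contains a witness. This gives (b).

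The lemma is property (a) at the first position. ∎
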